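# A doubly logarithmic iteration bound for a smoothing Levenberg-Marquardt method for monotone symmetric cone complementarity problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone complementarity problems over a symmetric cone of rank $r$, assuming that the map has a Lipschitz Jacobian and that the natural residual provides an error bound. We combine smoothing Levenberg-Marquardt steps with a continuation procedure that is called only $O(r)$ times. The method reduces the residual from $\rho_0$ to $\varepsilon$ by solving $O(r^2\log\chi+r\log\log(4\rho_0/\varepsilon))$ linear systems. The input parameter $\chi$ is an upper bound for an absolute multiple of $r\kappa(1+L_1)$, where $\kappa\ge1$ is the error bound constant and $L_1$ bounds the Jacobian. For nonlinear maps the starting point must be near the solution set. For affine maps with a global error bound it is arbitrary. Solutions may be nonisolated and may violate strict complementarity, and the bound depends neither on the dimension nor on the size of their nonzero eigenvalues. The iterates also converge Q-quadratically.

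*Keywords:* complementarity problem; symmetric cone; Levenberg-Marquardt method; error bound; iteration complexity

*MSC 2020:* 65K05, 90C33, 90C60

## 1. Introduction

Let $\mathcal V$ be an $n$-dimensional Euclidean Jordan algebra of rank $r$ with cone of squares $\mathcal K$, and let $F\colon\mathcal V\to\mathcal V$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for $x$ with

$$x\in\mathcal K,\quad F(x)\in\mathcal K,\quad\langle x,F(x)\rangle=0.\tag{1.1}$$

Nonlinear, second-order cone and semidefinite complementarity problems all have this form. The solution set $X^*$ is the zero set of the natural residual

$$R(x)=x-\Pi(x-F(x)),$$

where $\Pi$ is the projection onto $\mathcal K$. Smoothing methods replace $\Pi$ by the Chen-Harker-Kanzow-Smale (CHKS) function and work with

$$p_t(w)=\tfrac12\big(w+\sqrt{w^2+4t^2e}\big),\qquad R_t(x)=x-p_t(x-F(x)),\qquad t>0.\tag{1.2}$$

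For smooth equations, Yamashita and Fukushima [17] showed that the Levenberg-Marquardt (LM) method converges quadratically when nonsingularity of the Jacobian is replaced by an error bound. For (1.1) this condition reads

$$\operatorname{dist}(x,X^*)\le\kappa\|R(x)\|.\tag{1.3}$$

Their result is uniform. From every point of a neighborhood determined by $\kappa$ and the Lipschitz constants, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ linear systems.

Liu and Liu [13] sought such a theorem for the SCCP. In addition to an error bound, they assume that the smoothed system has a Lipschitz Jacobian up to $t=0$. Since $\Pi$ is not differentiable at singular elements, this can hold only near strictly complementary solutions. Even there, the neighborhood shrinks with the eigenvalue of $x^*-F(x^*)$ that is smallest in modulus.

Several authors have weakened the classical regularity assumptions. Dan, Yamashita and Fukushima [6] treat degenerate, nonisolated solutions of monotone problems on the orthant. For semidefinite programming, Feng, Ding and Li [10] and Bao et al. [1] obtain quadratic convergence under weakened second-order conditions and constraint qualifications. Hu et al. [11] combine an error bound with smoothness on a manifold, and Charisopoulos and Davis [3] combine it with semismoothness that is uniform along the solution set. Lee and Wright [12] allow Hölder error bounds, but their subproblems for (1.1) are again complementarity problems.

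Interior-point methods [9] and the smoothing method of Dai et al. [5] have polynomial iteration bounds, which grow like $\log(1/\varepsilon)$. Doubly logarithmic bounds are known for the trust-region subproblem [18] and, at a cost exponential in the dimension, for semialgebraic problems [14]. For the semidefinite cone we know of no published bound that is polynomial in the rank, logarithmic in the condition number and doubly logarithmic in $1/\varepsilon$, even when $F$ is affine and strongly monotone.

We prove such a bound for every symmetric cone. Suppose that $F$ is monotone, $F'$ is Lipschitz with norm at most $L_1$, and (1.3) holds near a solution. Given a number $\chi\ge c_0r\kappa(1+L_1)$ and any starting point close enough to that solution, our method needs

$$O\big(r^2\log\chi+r\log\log(4\rho_0/\varepsilon)\big)\tag{1.4}$$

linear systems, where $\rho_0$ is the initial residual. Both $c_0$ and the implied constant are absolute. If $F$ is affine and (1.3) holds globally, the starting point is arbitrary. Unlike [13], we assume monotonicity, and we replace the line search by a continuation procedure.

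The proof rests on the following observation. A smoothed LM step behaves well both on eigenvalues that are much larger than the residual and, by monotonicity, on those that are much smaller. It can therefore fail only while the residual passes one of at most $r+1$ scales. Counting scales in this way is reminiscent of the analysis of Vavasis and Ye [16] for linear programming.

Section 2 contains estimates for the smoothing function. Section 3 states the algorithm and proves its convergence. The bound (1.4) and the quadratic rate are established in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

The facts on Jordan algebras used below can be found in [8]. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and write $x\preceq y$ for $y-x\in\mathcal K$. Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

Every $x$ has a spectral decomposition $x=\sum_{i=1}^rx_ic_i$ in a Jordan frame. The frame gives an orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$. On $\mathcal V_{ij}$, the operators $L(x)$ and $P(x)$ multiply by $(x_i+x_j)/2$ and $x_ix_j$, respectively. In particular, $\|x\circ y\|\le\|x\|\|y\|$, and $P(c)$ is an orthogonal projector when $c$ is an idempotent. Moreover, $P(x)\mathcal K\subset\mathcal K$ and

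$$P(P(x)y)=P(x)P(y)P(x),\qquad(P(x)y)^{-1}=P(x^{-1})y^{-1},\tag{2.1}$$

the latter for invertible $x,y$. Testing against the frame of $x$ shows that

$$-z\preceq x\preceq z\quad\Longrightarrow\quad\|x\|\le\operatorname{tr}z.\tag{2.2}$$

If $w=\sum w_ic_i$ and $v=\sum v_jc_j'$ are spectral decompositions, then the matrix $(\langle c_i,c_j'\rangle)$ is doubly stochastic and

$$\|w-v\|^2=\sum_{i,j}(w_i-v_j)^2\langle c_i,c_j'\rangle.\tag{2.3}$$

Hence each eigenvalue of $v$ lies within $\|w-v\|$ of an eigenvalue of $w$.

For $w\in\mathcal V$ and $t>0$, set

$$\hat x=p_t(w),\qquad\hat y=p_t(-w),\qquad\omega=\hat x+\hat y,\qquad D=p_t'(w).$$

Then $\hat x-\hat y=w$, $\hat x\circ\hat y=t^2e$ and $0\preceq\hat x-\Pi(w)\preceq te$. Differentiating the first two identities gives

$$D=L(\omega)^{-1}L(\hat x),\qquad I-D=L(\omega)^{-1}L(\hat y).\tag{2.4}$$

These operators are diagonal in the Peirce decomposition of $w$, and $0\le D\le I$.

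**Lemma 2.1.** (a) $D(I-D)\ge t^2L(\omega)^{-2}$.

(b) *If $\|v-w\|\le t$, then $\Pi(v)\preceq2p_t(w)$.*

*Proof.* Part (a) follows from (2.4) and $(\hat x_i+\hat x_j)(\hat y_i+\hat y_j)\ge4t^2$.

On $\mathcal V_{ij}$, the operator $P(\hat x^{-1/2})D$ multiplies by $\sqrt{\hat x_i\hat x_j}/(\hat x_i\hat x_j+t^2)\le1/(2t)$. This holds at every point $w$. Hence $z(s)=p_t(w+s(v-w))$ satisfies $\|P(z^{-1/2})z'\|\le1/2$, and so $z'\preceq z/2$. Integrating, we get $\Pi(v)\preceq z(1)\preceq\exp(1/2)z(0)$, which proves (b). □

The next lemma replaces Lipschitz continuity of the Jacobian.

**Lemma 2.2.** *Let $\|v-w\|\le\delta$, $t\sqrt r\le\delta$ and $\Lambda\ge6\delta$. Suppose that every eigenvalue of $w$ and of $v$ is either small (of modulus at most $3\delta$) or large (of modulus at least $\Lambda$). Put*

$$c=\sum_{w_i\text{ small}}c_i,\qquad Q=P(c),\qquad v_{\rm s}=\sum_{v_j\text{ small}}v_jc_j'.$$

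*Then*

$$\|Qv\|\le\|v_{\rm s}\|+\frac{4\delta^2}\Lambda,\qquad\|\Pi(v)-Dv\|\le4\|Qv\|+\frac{34\delta^2}\Lambda.$$

*Proof.* If $w_i$ is small and $v_j$ is large, then $|w_i-v_j|\ge|v_j|/2$. Since $Qc_j'\in\mathcal K$ has trace $\langle c,c_j'\rangle$, (2.2) and (2.3) give

$$\sum_{v_j\text{ large}}|v_j|\,\|Qc_j'\|\le\frac{4\delta^2}\Lambda.\tag{2.5}$$

This proves the first inequality.

Similarly, $\langle e-c,c_j'\rangle\le4\delta^2/\Lambda^2\le1/9$ when $v_j$ is small. As $I-Q\le2L(e-c)$,

$$\|(I-Q)v_{\rm s}\|^2\le2\langle e-c,v_{\rm s}^2\rangle\le\tfrac29\|v_{\rm s}\|^2.$$

Together with (2.5), this yields

$$\|v_{\rm s}\|\le2\|Qv_{\rm s}\|\le2\|Qv\|+8\delta^2/\Lambda.\tag{2.6}$$

Let $a=\Pi(v)$, $b=\Pi(-v)$ and $\eta=\Pi(v)-Dv=(I-D)a+Db$. Since $Q$ commutes with $D$, (2.5) implies

$$\|Q\eta\|\le\|Qa\|+\|Qb\|\le2\|v_{\rm s}\|+8\delta^2/\Lambda.$$

By (2.4) and $a\circ b=0$,

$$L(\omega)\eta=\hat y\circ a+\hat x\circ b=t^2e-(a-\hat x)\circ(b-\hat y).$$

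Both $\|a-\hat x\|$ and $\|b-\hat y\|$ are at most $2\delta$, so $\|L(\omega)\eta\|\le5\delta^2$. On the range of $I-Q$ we have $L(\omega)\ge\Lambda/2$. Therefore $\|(I-Q)\eta\|\le10\delta^2/\Lambda$. Adding the two bounds and using (2.6) proves the second inequality. □

## 3. The LM algorithm and its convergence

At a point $x\notin X^*$ we use the notation

$$\rho=\|R(x)\|,\qquad t=\rho,\qquad w=x-F(x),\qquad M=F'(x),\qquad D=p_t'(w),$$

$$J=R_t'(x)=I-D(I-M),\qquad H=x-Dw.\tag{3.1}$$

Since $p_t(w)$ is positively homogeneous in $(t,w)$, we have $H=R_t(x)-t\,\partial_tR_t(x)$. Thus $H+Jh$ is the linearization of $R_t(x)$ in both variables, evaluated at $(0,x+h)$. This is the usual predictor model of non-interior methods; see [2].

The method has a parameter $\chi$. When LM steps fail, it uses the following procedure, which follows a smoothing path of a regularized linearization of (1.1).

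**Procedure 1** (Continuation from $x$). Set

$$\nu=\chi^{-6},\qquad t_0=\chi\rho,\qquad\gamma=\frac1{40r},\qquad m=\lceil840\,r\ln\chi\rceil,$$

$$G(u)=F(x)+(M+\nu I)(u-x),\qquad u_0=p_{t_0}(w),\qquad v_0=p_{t_0}(-w),\qquad q=v_0-G(u_0).$$

For $j=1,\dots,m$, put $\tau_j=(1-\gamma)^j$ and find $u_j$ from the linear system

$$G(u_j)+\tau_jq=\tau_jt_0^2\big(2u_{j-1}^{-1}-P(u_{j-1}^{-1})u_j\big).\tag{3.2}$$

Return $u_m$.

**Algorithm 1** (A smoothing LM method with continuation).

*Initial step.* Choose $x^0\in\mathcal V$, $\chi\ge2$ and $\varepsilon\ge0$. Put $\theta_0=\chi^{-5}$ and $k=0$. Write $\rho_k=\|R(x^k)\|$.

*Step 1.* Terminate if $\rho_k\le\varepsilon$.

*Step 2.* Form $J_k$ and $H_k$ at $x^k$ by (3.1), and solve

$$(J_k^\top J_k+\theta_k^8I)h^k=-J_k^\top H_k.\tag{3.3}$$

Accept $h^k$ if

$$\|h^k\|\le(1-2\theta_k)\chi\rho_k\quad\text{and}\quad\|R(x^k+h^k)\|\le\theta_k\rho_k.\tag{3.4}$$

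In that case put $x^{k+1}=x^k+h^k$ and go to Step 4.

*Step 3.* The step is rejected. If $\theta_k\le\theta_0^2$, put $x^{k+1}=x^k$ and $\theta_{k+1}=\sqrt{\theta_k}$, increase $k$ by one and return to Step 1. Otherwise let $x^{k+1}$ be the output of Procedure 1 started from $x^k$.

*Step 4.* Put

$$\theta_{k+1}=\max\big\{(\rho_{k+1}/\rho_k)^2,\ \theta_0(\rho_{k+1}/\rho_0)^{1/8}\big\},\tag{3.5}$$

increase $k$ by one and return to Step 1.

**Remark.**

(1) The systems (3.2) and (3.3) have order $n$. Each is accompanied by a bounded number of spectral decompositions and evaluations of $F$ and $F'$. Arithmetic is assumed to be exact.

(2) Equation (3.2) is one Newton step for $G(u)+\tau_jq=\tau_jt_0^2u^{-1}$. Its analysis follows that of infeasible interior-point methods with full steps [15]. Smoothing has been used to warm-start such methods in [4]. Here Lemma 2.1(b) makes $m$ independent of $\rho$.

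Throughout, $c_0$ is a sufficiently large absolute constant, and $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$ that does not depend on $c_0$.

**Assumption 3.1.** Let $\mathcal B$ be the closed ball with center $x^0$ and radius $\chi\rho_0$. There are $L_1,L_2\ge0$ and $\kappa\ge1$ such that:

(a) On $\mathcal B$, the map $F$ is monotone, $\|F'\|\le L_1$, and $F'$ is $L_2$-Lipschitz.

(b) $X^*\ne\emptyset$, and (1.3) holds on $\mathcal B$.

(c) $\chi\ge c_0r\kappa(1+L_1)$ and $L_2\rho_0\le\chi^{-7}$.

Fix $\chi$ as in (c). If the conditions in (a) and (b) hold near a solution, then the assumption holds for every $x^0$ close enough to it. If $F$ is affine and these conditions hold on $\mathcal V$, then $L_2=0$ and every $x^0$ is allowed.

We call $x$ *admissible* if $0<\rho\le\rho_0$ and the ball with center $x$ and radius $\chi\rho$ lies in $\mathcal B$.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds and $x$ is admissible. Then Procedure 1 is well defined, and*

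$$\|u_m-x\|\le\chi\rho/2,\qquad\|R(u_m)\|\le\theta_0\rho.$$

*Proof.* The map $G$ is strongly monotone with modulus $\nu$, so its complementarity problem has a unique solution $u^*$. Put $v^*=G(u^*)$, and let $\bar x\in X^*$ be nearest to $x$. Since $\langle u^*-\bar x,v^*-F(\bar x)\rangle\le0$,

$$\nu\|u^*-\bar x\|\le\|G(\bar x)-F(\bar x)\|\le\nu\kappa\rho+\tfrac12L_2\kappa^2\rho^2\le2\nu\kappa\rho.$$

Consequently,

$$\|u^*-x\|\le3\kappa\rho,\qquad\|R(u^*)\|\le\|F(u^*)-G(u^*)\|\le3\nu\kappa\rho+\tfrac92L_2\kappa^2\rho^2\le\tfrac12\theta_0\rho.\tag{3.6}$$

Also $\|u^*-v^*-w\|\le3(2+L_1)\kappa\rho\le t_0$. Applying Lemma 2.1(b) to $w$ and to $-w$, we get

$$0\preceq u^*\preceq2u_0,\qquad0\preceq v^*\preceq2v_0.\tag{3.7}$$

Let $v_j=G(u_j)+\tau_jq$, with $\tau_0=1$. We prove by induction that

$$u_j\in\operatorname{int}\mathcal K,\qquad\Big\|\frac{P(u_j^{1/2})v_j}{\tau_jt_0^2}-e\Big\|\le\frac14.\tag{3.8}$$

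This is true for $j=0$ because $v_0=t_0^2u_0^{-1}$.

Assume (3.8) for $(u,v,\tau)=(u_j,v_j,\tau_j)$, and denote the next values by a subscript $+$. Then $v\succeq\frac34\tau t_0^2u^{-1}$ and $\langle u,v\rangle\le\frac54r\tau t_0^2$. The pair

$$(\bar u,\bar v)=\tau(u_0,v_0)+(1-\tau)(u^*,v^*)$$

lies on the graph of $G+\tau q$, and (3.7) gives $\langle\bar u,\bar v\rangle\le4r\tau t_0^2$. From $\langle u-\bar u,v-\bar v\rangle\ge0$ we obtain $\langle u,v_0\rangle+\langle u_0,v\rangle\le\frac{21}4rt_0^2$. Hence

$$\tau\langle u_0,u^{-1}\rangle+t_0^{-2}\langle u,v_0\rangle\le7r.\tag{3.9}$$

The operator of the system (3.2) is strongly monotone, so $u_+$ is well defined. Write $u_+=P(u^{1/2})(e+d)$. Both $(u_+,v_+)$ and

$$(u,v)-\gamma\tau(u_0-u^*,\,v_0-v^*)$$

lie on the graph of $G+\tau_+q$. Apply to them the map

$$(u',v')\mapsto\big(P(u^{-1/2})u',\ P(u^{1/2})v'/(\tau_+t_0^2)\big).$$

By (3.2), the first pair becomes $(e+d,e-d)$. Denote the image of the second by $(e+a,e+b)$. From (2.2) and (3.7)–(3.9),

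$$\|a\|+\|b\|\le\gamma\tau\langle u_0,u^{-1}\rangle+\frac{\frac14+\gamma\sqrt r+\gamma t_0^{-2}\langle u,v_0\rangle}{1-\gamma}\le\frac{\frac14+8\gamma r}{1-\gamma}<\frac12.$$

Monotonicity gives $\langle d-a,d+b\rangle\le0$, that is, $\|2d-a+b\|\le\|a+b\|$. Thus $\|d\|\le\|a\|+\|b\|<1/2$, and $u_+\in\operatorname{int}\mathcal K$. By (2.1), the norm in (3.8) for $j+1$ equals

$$\big\|P((e+d)^{1/2})\big(e-d-(e+d)^{-1}\big)\big\|=\|d^2\|\le\tfrac14.$$

This completes the induction.

Finally, $q=(v_0-v^*)-(M+\nu I)(u_0-u^*)$ has norm at most $(2+L_1)(1+\sqrt r)t_0\le\chi t_0$. Therefore

$$\nu\|u_m-u^*\|^2\le\langle u_m-u^*,v_m-v^*-\tau_mq\rangle\le\chi\tau_mt_0^2+\chi\tau_mt_0\|u_m-u^*\|.$$

Since $\tau_m\le\chi^{-21}$, it follows that $\|u_m-u^*\|\le2\chi^{-6}\rho$. The map $R$ is $(2+L_1)$-Lipschitz on $\mathcal B$, so (3.6) gives both assertions. □

We analyze the run with $\varepsilon=0$. A run with $\varepsilon>0$ is an initial part of it.

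**Theorem 3.3.** *Under Assumption 3.1, Algorithm 1 is well defined. It either stops at a solution $x^*$ or converges to one, and*

$$\|x^k-x^*\|\le\chi\rho_k\tag{3.10}$$

*for all $k$. If $h^k$ is rejected, then*

$$\|x^k-x^*\|\le(1-\sqrt{\theta_k})\chi\rho_k.\tag{3.11}$$

*Proof.* Call an iteration a *move* if it reaches Step 4. By (3.4) and Lemma 3.2, a move from an admissible point with $\theta_k\le\theta_0$ satisfies

$$\rho_{k+1}\le\theta_0\rho_k,\qquad\|x^{k+1}-x^k\|\le\chi(\rho_k-\rho_{k+1}).$$

By induction, $\theta_k\le\theta_0$ for all $k$, and every iterate with $\rho_k>0$ is admissible. Repeated square roots eventually exceed $\theta_0^2$, so only finitely many iterations separate two moves. Hence the run either stops at a solution or has $\rho_k\to0$. Summing the step lengths proves convergence and (3.10).

Suppose that $h^k$ is rejected. The next move starts from $x^k$. If it uses Procedure 1, then

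$$\|x^k-x^*\|\le(\tfrac12+\theta_0)\chi\rho_k.$$

Otherwise it is an LM step accepted with a parameter $\theta'\ge\sqrt{\theta_k}$, and

$$\|x^k-x^*\|\le(1-2\theta')\chi\rho_k+\chi\theta'\rho_k.$$

Either estimate implies (3.11). □

## 4. Iteration complexity and local convergence

In this section Assumption 3.1 holds, $x^*$ is the solution from Theorem 3.3, and $w^*=x^*-F(x^*)$. We compare each iterate with $x^*$ rather than with its nearest solution, so that the same $r$ eigenvalues govern the whole run. The index $k$ is omitted when a single iteration is considered.

**Lemma 4.1.** *Let $x\notin X^*$ be an iterate. Suppose that every eigenvalue of $w^*$ has modulus at most $s$ or at least $\Lambda$, where $s\le\rho$ and $\Lambda\ge12\chi^2\rho$. Let $Q$ be the projector of Lemma 2.2 for $w$ and $\delta=\chi^2\rho$, and put*

$$E=\sqrt r\,s+\chi^4\rho^2/\Lambda+L_2\chi^2\rho^2.$$

*Then, for all $h$ with $\|h\|\le\chi\rho$ and all $g\in\mathcal V$,*

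$$\|H+J(x^*-x)\|\lesssim E,\tag{4.1}$$

$$\|R(x+h)\|\lesssim\|H+Jh\|+\|Q(I-M)(x+h-x^*)\|+E,\tag{4.2}$$

$$\|Q(I-M)g\|^2\le16\chi^4\|Jg\|\big(\|(I-M)g\|+\|Jg\|\big).\tag{4.3}$$

*Proof.* Put $v=x+h-F(x+h)$. Then $\|v-w\|\le\delta$, and $\|w^*-w\|\le\delta$ by (3.10). By (2.3), every eigenvalue of $w$, $w^*$ and $v$ has modulus at most $3\delta$ or at least $\Lambda/2$. Hence Lemma 2.2 applies to $v$ and to $w^*$, with $\Lambda/2$ in place of $\Lambda$. In particular,

$$\|Qw^*\|\lesssim E,\qquad\|\Pi(v)-Dv\|\lesssim\|Qv\|+E.$$

By (3.1),

$$H+Jh=R(x+h)+\big(\Pi(v)-Dv\big)-D\big(F(x+h)-F(x)-Mh\big).$$

The last term has norm at most $E$. The choice $h=x^*-x$ gives (4.1). For general $h$ we have

$$\|v-w^*-(I-M)(x+h-x^*)\|\le E,$$

and (4.2) follows.

To prove (4.3), put $z=(I-M)g$. Then $g=Jg+Dz$ and $Mg=Jg-(I-D)z$. The inequality $\langle g,Mg\rangle\ge0$ gives

$$\langle z,D(I-D)z\rangle\le\|Jg\|\,\|z\|+\|Jg\|^2.$$

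On the range of $Q$ we have $L(\omega)\le4\delta$. By Lemma 2.1(a), the left side is therefore at least $(\rho/4\delta)^2\|Qz\|^2$. □

Let $\Sigma$ consist of the moduli of the nonzero eigenvalues of $w^*$, together with $1/L_2$ if $L_2>0$. This set has at most $r+1$ elements.

**Lemma 4.2.** *If $h^k$ is rejected, then there is $\xi\in\Sigma$ such that*

$$\theta_k^6<\xi/\rho_k<\theta_k^{-6}.\tag{4.4}$$

*Proof.* Suppose that there is no such $\xi$. Since $L_2\rho\le1$, we then have $L_2\rho\le\theta^6$. Lemma 4.1 applies with $s=\theta^6\rho$ and $\Lambda=\theta^{-6}\rho$, and

$$E\le3\chi^4\theta^6\rho\le3\theta^5\rho/\chi.$$

Since $c_0$ is large, (4.1) gives $\|H+J(x^*-x)\|\le\theta^5\rho$.

The solution $h$ of (3.3) minimizes $\|H+Jh\|^2+\theta^8\|h\|^2$. Comparing it with $x^*-x$, we obtain

$$\|H+Jh\|^2+\theta^8\|h\|^2\le\theta^8\big(\|x^*-x\|+\theta\rho\big)^2.$$

By (3.11) and $\sqrt\theta\ge3\theta$, the sum in parentheses is at most $(1-2\theta)\chi\rho$. Thus the first test in (3.4) holds, and $\|H+Jh\|\le\theta^4\chi\rho$.

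For $g=x+h-x^*$ we now have $\|Jg\|\le2\theta^4\chi\rho$ and $\|(I-M)g\|\le2\chi^2\rho$. By (4.2) and (4.3),

$$\|R(x+h)\|\lesssim\chi^{7/2}\theta^2\rho\le\chi^{-3/2}\theta\rho.$$

Since $c_0$ is large, the second test holds as well. This contradicts the rejection of $h^k$. □

We can now prove the main result.

**Theorem 4.3.** *Suppose that Assumption 3.1 holds and $0<\varepsilon<\rho_0$. Put*

$$\ell=1+\log_2\big(1+\ln(\rho_0/\varepsilon)\big).$$

*Then Algorithm 1 finds $x^k$ with $\|R(x^k)\|\le\varepsilon$ in at most $340(r+1)\ell$ iterations. It calls Procedure 1 at most $24(r+1)$ times, whatever the value of $\varepsilon$. The total number of linear systems is therefore at most*

$$340(r+1)\ell+24(r+1)\lceil840\,r\ln\chi\rceil.$$

*Proof.* Put

$$\alpha_k=\ln(1/\theta_k),\qquad\sigma_k=\ln(\rho_0/\rho_k),\qquad\Delta_k=\sigma_{k+1}-\sigma_k.$$

A move has $\Delta_k\ge\alpha_0$, and (3.5) becomes

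$$\alpha_{k+1}=\min\{2\Delta_k,\ \alpha_0+\sigma_{k+1}/8\}.\tag{4.5}$$

Every other iteration has $\alpha_k\ge2\alpha_0$, halves $\alpha_k$ and leaves $\sigma_k$ unchanged. Hence

$$\alpha_0\le\alpha_k\le\alpha_0+\sigma_k/8.\tag{4.6}$$

Say that iteration $k$ has *level* $i$ if $2^i\alpha_0\le\alpha_k<2^{i+1}\alpha_0$. By (4.6), at most $\ell$ levels occur while $\rho_k>\varepsilon$.

We first count the rejections. By Lemma 4.2, a rejection at level $i$ requires

$$|\sigma_k-\ln(\rho_0/\xi)|<12\cdot2^i\alpha_0\quad\text{for some }\xi\in\Sigma.$$

Thus $\sigma_k$ lies in one of at most $r+1$ fixed open intervals of length $24\cdot2^i\alpha_0$.

The rejections at level $0$ are exactly the calls of Procedure 1. Each increases $\sigma_k$ by at least $\alpha_0$, so there are at most $24(r+1)$ of them.

A rejection at level $i\ge1$ lowers the level to $i-1$. Before the next rejection at level $i$, some move must raise $\alpha_k$ to at least $2^i\alpha_0$. By (4.5), that move increases $\sigma_k$ by at least $2^{i-1}\alpha_0$. So there are at most $48(r+1)$ rejections at level $i$. The total number of rejections is therefore

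$$N_{\rm rej}\le48(r+1)\ell.$$

Next we count the accepted steps. An accepted step has $\Delta_k\ge\alpha_k$, so (4.5) and (4.6) give $\alpha_{k+1}\ge\frac98\alpha_k$. After any rejection, $\alpha_{k+1}\ge\alpha_k/2$. Let $N_{\rm acc}$ be the number of accepted steps before the last iteration. Applying (4.6) at the last iteration, we get

$$(9/8)^{N_{\rm acc}}\,2^{-N_{\rm rej}}\le2^\ell.$$

Since $(9/8)^6>2$, it follows that $N_{\rm acc}\le6(N_{\rm rej}+\ell)$. The number of iterations is thus at most $7N_{\rm rej}+6\ell+1\le340(r+1)\ell$. □

**Remark.** For an affine monotone map with a global error bound, $\kappa$ need not be known. One can run the algorithm with $\chi=2^{2^j}$, $j=1,2,\dots$, abandoning a run when it breaks down or exceeds the bound of Theorem 4.3. With $\chi_*=c_0r\kappa(1+L_1)$, this costs $O(r^2\log\chi_*+r\ell\log\log\chi_*)$ linear systems.

The last theorem gives the asymptotic rate. Its constant, unlike those above, depends on $x^*$. The proof separates the small and large singular values of $J_k$, as Fan and Yuan [7] do for smooth equations.

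**Theorem 4.4.** *Suppose that Assumption 3.1 holds and Algorithm 1 generates an infinite sequence. Then $h^k$ is accepted for all large $k$, and*

$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2).$$

*Proof.* By (4.6), $\theta_k^{-6}\rho_k\le\theta_0^{-6}\rho_0^{3/4}\rho_k^{1/4}\to0$. Lemma 4.2 then excludes rejections for large $k$. From then on $\Delta_k\ge\alpha_k$, and (4.5) shows that $\beta_k=\alpha_k-\sigma_k/8$ satisfies

$$\beta_{k+1}\ge\min\{\alpha_0,\ \beta_k+\tfrac78\alpha_0\}.$$

Hence eventually $\beta_k\ge0$, that is, $\theta_k^8\le\rho_k/\rho_0$.

Apply Lemma 4.1 with $s=0$ and a fixed $\Lambda>0$ not exceeding the modulus of any nonzero eigenvalue of $w^*$. Then $E=O(\rho^2)$. Put $g=x^{k+1}-x^*$, so that $g=O(\rho)$. By (4.1), (3.3) and (3.4),

$$H+Jh=Jg+O(\rho^2),\qquad J^\top Jg=O(\rho^2).\tag{4.7}$$

Let $M^*=F'(x^*)$ and $\omega^*=x^*+F(x^*)$, and define the subspace

$$\mathcal N=\{u\in\mathcal V:\ u=x^*\circ\zeta\ \text{ and }\ (I-M^*)u=\omega^*\circ\zeta\ \text{ for some }\zeta\in\mathcal V\}.$$

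On $\mathcal N$, the element $\zeta$ can be chosen linearly in $u$. By (3.10), the differences $M-M^*$, $\hat x-x^*$ and $\omega-\omega^*$ are $O(\rho)$. Also $DL(\omega)=L(\hat x)$ and $\|QL(\omega)\|=O(\rho)$. Therefore

$$\|Ju\|+\|Q(I-M)u\|=O(\rho\|u\|),\qquad u\in\mathcal N.\tag{4.8}$$

We claim that $\|J_ku\|\ge c\|u\|$ on $\mathcal N^\perp$ for some $c>0$ and all large $k$. Otherwise, along a subsequence, there are unit vectors $u_k\in\mathcal N^\perp$ with $u_k\to u$ and $J_ku_k\to0$. By (4.3), $Q_k(I-M_k)u_k\to0$. The elements

$$\zeta_k=L(\omega_k)^{-1}(I-Q_k)(I-M_k)u_k$$

are bounded, because $L(\omega_k)\ge\Lambda/4$ on the range of $I-Q_k$. They satisfy

$$(I-M_k)u_k=\omega_k\circ\zeta_k+o(1),\qquad u_k=J_ku_k+D_k(I-M_k)u_k=\hat x_k\circ\zeta_k+o(1).$$

Passing to a limit gives $u\in\mathcal N$. This is impossible, since $u$ is a unit vector in $\mathcal N^\perp$.

Now write $g=g_1+g_2$ with $g_1\in\mathcal N$ and $g_2\in\mathcal N^\perp$. By (4.7) and (4.8),

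$$c^2\|g_2\|^2\le\langle g_2,J^\top Jg_2\rangle=O(\rho^2\|g_2\|).$$

Thus $g_2=O(\rho^2)$, and both $Jg$ and $Q(I-M)g$ are $O(\rho^2)$. By (4.2) and (4.7), $\rho_{k+1}=O(\rho_k^2)$. The assertion follows from (3.10) and $\rho_k\le(2+L_1)\|x^k-x^*\|$. □

## 5. Examples

The constants in Algorithm 1 were chosen to keep the proofs short, and we report no numerical experiments. The following examples show what Theorem 4.3 covers.

**Example 5.1** (Strongly monotone affine problems). Let $F(x)=Mx+b$, scaled so that $\|M\|=1$, and suppose that $\langle u,Mu\rangle\ge\alpha\|u\|^2$ for some $\alpha>0$. The elements $x-R(x)$ and $F(x)-R(x)$ form a complementary pair. Hence

$$\langle x-R(x)-x^*,\ F(x)-R(x)-F(x^*)\rangle\le0,$$

which gives (1.3) on all of $\mathcal V$ with $\kappa=2/\alpha$.

Let $0<\eta<1$. Take $x^0=0$, $\chi=4c_0r/\alpha$ and $\varepsilon=\alpha\eta\rho_0/6$. Since $\rho_0\le3\|x^*\|$, the algorithm returns $x$ with $\|x-x^*\|\le\eta\|x^*\|$ after

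$$O\big(r^2\log(2r/\alpha)+r\log\log(4/\eta)\big)$$

linear systems. The bound is the same for every $b$. Any complementary pair $(x^*,y^*)$ occurs for $b=y^*-Mx^*$, so all degenerate and nearly degenerate solutions are included. For a single second-order cone we have $r=2$ in every dimension.

**Example 5.2** (Nonisolated degenerate solutions). Let $F(x)=A^\top(Ax-b)$, and suppose that $A\tilde x=b$ for some $\tilde x\in\operatorname{int}\mathcal K$. Then $X^*=\{x\in\mathcal K:Ax=b\}$, and every solution on the boundary of $\mathcal K$ violates strict complementarity.

For $u$ in a bounded part of $\mathcal K$, project $u$ onto $\{x:Ax=b\}$ and then move toward $\tilde x$. This shows that $\operatorname{dist}(u,X^*)\le c\|Au-b\|$ for some $c$. For $u=x-R(x)$ and its nearest solution $\bar u$, the projection inequality gives

$$\|Au-b\|^2=\langle F(u),u-\bar u\rangle\le(1+\|A\|^2)\|R(x)\|\,\|u-\bar u\|.$$

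Hence (1.3) holds on bounded sets. Theorems 4.3 and 4.4 apply near every solution, including those on the boundary.

**Example 5.3** (Free variables). Consider a monotone mixed problem

$$x\in\mathcal K,\quad F_1(x,z)\in\mathcal K,\quad\langle x,F_1(x,z)\rangle=0,\quad F_2(x,z)=0,$$

such as the optimality system of a convex quadratic semidefinite program. Add a variable $z_0$, let $(z_0,z)$ range over a second-order cone, and use the map $(F_1,0,F_2)$. If the initial value of $z_0$ is large enough, the natural residual of the new block equals $(0,F_2)$ on $\mathcal B$. Thus, if the mixed problem satisfies Assumption 3.1 with $r+2$ in place of $r$, the theorems apply with rank $r+2$, regardless of the number of free variables.

## 6. Conclusions

For a monotone SCCP with a Lipschitz Jacobian, an error bound is enough for a smoothing LM method with continuation to reach accuracy $\varepsilon$ with $O(r^2\log\chi+r\log\log(4\rho_0/\varepsilon))$ linear systems and to converge Q-quadratically. The result is local for nonlinear maps, and global for affine maps with a global error bound. It requires neither strict complementarity nor isolated solutions.

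We do not know whether the factors $r^2$ and $r$ are necessary. Monotonicity is used in Lemma 3.2 and in (4.3), and we have not obtained a bound of this kind without it.

## References

[1] *C. Bao, C. Ding, F. Feng, J. Li*: Stratification for nonlinear semidefinite programming. arXiv:2601.08362 (2026).

[2] *J. Burke, S. Xu*: A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem. Math. Program. *87* (2000), 113–130.

[3] *V. Charisopoulos, D. Davis*: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022).

[4] *Y. Chen, P. Goulart, C. Jones*: A warmstarting technique for general conic optimization in interior point methods. Preprint (2025).

[5] *Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang*: Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376 (2026).

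[6] *H. Dan, N. Yamashita, M. Fukushima*: A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. Math. Oper. Res. *27* (2002), 743–753.

[7] *J.-Y. Fan, Y.-X. Yuan*: On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. Computing *74* (2005), 23–39.

[8] *J. Faraut, A. Korányi*: Analysis on Symmetric Cones. Oxford University Press, Oxford, 1994.

[9] *L. Faybusovich*: Euclidean Jordan algebras and interior-point algorithms. Positivity *1* (1997), 331–357.

[10] *F. Feng, C. Ding, X. Li*: A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814 (2024).

[11] *J. Hu, T. Tian, S. Pan, Z. Wen*: On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127 (2022).

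[12] *C.-P. Lee, S. J. Wright*: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026).

[13] *X. Liu, S. Liu*: A smoothing Levenberg-Marquardt method for the complementarity problem over symmetric cone. Appl. Math. *67* (2022), 49–64.

[14] *J. Renegar*: On the computational complexity of approximating solutions for real algebraic formulae. SIAM J. Comput. *21* (1992), 1008–1025.

[15] *C. Roos*: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. *16* (2006), 1110–1136.

[16] *S. A. Vavasis, Y. Ye*: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. *74* (1996), 79–120.

[17] *N. Yamashita, M. Fukushima*: On the rate of convergence of the Levenberg-Marquardt method. Topics in Numerical Analysis. Computing Supplementa 15. Springer, Wien, 2001, pp. 239–249.

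[18] *Y. Ye*: A new complexity result on minimization of a quadratic function with a sphere constraint. Recent Advances in Global Optimization. Princeton University Press, Princeton, 1992, pp. 19–31.
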